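# A Direct Proof of the Sobolev Inefficiency Theorem for Robust GCV

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Robust generalized cross-validation (RGCV) is a selection criterion for smoothing splines that depends on a robustness parameter $\gamma$. Lukas, de Hoog and Anderssen bounded its asymptotic inefficiency for the Sobolev risk by an explicit function of $\gamma$, and gave a condition for the bound to be attained. We give a short proof of their theorem. As in their work, the design has a smooth positive limiting density, the bias follows a power law, and the smoothing parameter is kept above a threshold. The uniform consistency theory of GCV is replaced by one variance bound, which needs only four moments of the errors. An identity between the two bias terms gives the value of $\gamma$ that minimizes the bound, for every spline order. For linear splines with a random design the bound holds, but the statement about attainment has to be excluded.

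Key words: asymptotic, generalized cross-validation, inefficiency, Sobolev error, spline smoothing

Running headline: Sobolev inefficiency of robust GCV

## 1 Introduction

Suppose that a function $f$ in the Sobolev space $\mathcal W=\mathcal W^{m,2}[a,b]$ is observed as

$$y_i=f(x_i)+\varepsilon_i,\qquad a\le x_1<\dots<x_n\le b, \tag{1}$$

with independent, identically distributed errors of mean 0 and variance $\sigma^2>0$. The smoothing spline $f_\lambda$ is the function $g\in\mathcal W$ that minimizes

$$n^{-1}\sum_{i=1}^n(y_i-g(x_i))^2+\lambda\int_a^b(g^{(m)})^2dx. \tag{2}$$

Its values at the design points form a vector $A\boldsymbol y$, where $A=A(\lambda)$ is the smoothing matrix. Write $r(\lambda)=n^{-1}\|(I-A)\boldsymbol y\|^2$ and $\mu_k(\lambda)=n^{-1}\mathrm{tr}A^k$. For fixed $\gamma\in(0,1]$, the RGCV criterion (Robinson & Moyeed, 1989; Lukas, 2006, 2008) chooses $\lambda$ to minimize

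$$\overline V(\lambda)=h(\lambda)r(\lambda),\qquad h=\frac{\gamma+(1-\gamma)\mu_2}{(1-\mu_1)^2}. \tag{3}$$

With $\gamma=1$ this is generalized cross-validation (GCV) (Craven & Wahba, 1979).

Lukas, de Hoog & Anderssen (2012), referred to below as LHA, measured the performance of RGCV by the Sobolev error

$$W_\kappa(\lambda)=\int_a^b(f_\lambda-f)^2dG+\kappa\int_a^b(f_\lambda^{(m)}-f^{(m)})^2dx, \tag{4}$$

where $G$ is the limiting design distribution and $\kappa>0$ is fixed. Their main result (LHA, theorem 3) assumes a power law for the bias and restricts $\lambda$ to lie above a threshold. It bounds the asymptotic inefficiency for the risk $EW_\kappa$ by an explicit function $K_1(\gamma)$, and gives equality when the spline interpolation error is negligible.

Their proof, the only one we know, has two parts. The probabilistic part locates the RGCV estimate. It rests on the uniform consistency of GCV (Nychka, 1990), under moment conditions that grow with $m$, extended to RGCV by the argument of Lukas (2008). The deterministic part computes the risk from reproducing kernel representations (Kimeldorf & Wahba, 1971). It then evaluates the best $\gamma$ for a special class of cubic spline problems, using the spectral asymptotics of Kou (2003).

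In section 2, we prove the probabilistic part directly. The derivative $r'(\lambda)$ is a single nonnegative quadratic form in the data. Integrating its standard deviation controls all small values of $\lambda$, and its sign rules out all large values. No consistency theorem is needed, and the random prediction error never appears.

In section 3, one integration by parts removes an assumption of LHA, and one differentiation gives the best $\gamma$ without a special class of problems. Apart from textbook facts about splines and Sobolev norms, the only result we import is the classical trace estimate (7). It concerns the design alone, and LHA import it too. Section 4, which is independent of the rest, shortens the proof of their small-sample theorem.

Several ingredients come from earlier work. The orthogonal splitting of the risk at the interpolating spline is from LHA. Variance bounds at a fixed $\lambda$ are standard for GCV (Li, 1986; Gu, 2002). Derivatives of selection criteria are used by Kou (2004) and Krivobokova (2013), and derivative bounds give uniformity in $\lambda$ for ridge regression in Patil *et al.* (2021). The comparison of discrete and continuous norms follows Cox (1984b). The identity in lemma 3 is a form of the derivative formula for the Tikhonov value function (see Clason, 2020).

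## 2 Asymptotic behaviour of the RGCV estimate

We recall three facts about natural splines of degree $2m-1$ with knots $x_i$, for $n>m$ (de Boor & Lynch, 1966; Wahba, 1990). Each $\boldsymbol z\in\mathbb R^n$ has a unique natural spline interpolant $s_{\boldsymbol z}$. If $g\in\mathcal W$ vanishes at every $x_i$, then $\int s_{\boldsymbol z}^{(m)}g^{(m)}dx=0$. Finally, $f_\lambda$ is a natural spline.

Define the symmetric matrix $\Omega\ge0$ by $\int(s_{\boldsymbol z}^{(m)})^2dx=n^{-1}\boldsymbol z^T\Omega\boldsymbol z$. Minimizing (2) over $\boldsymbol z$ gives

$$A=(I+\lambda\Omega)^{-1},\qquad I-A=\lambda\Omega A,\qquad A'=-\Omega A^2. \tag{5}$$

Hence $\mu_1$ is nonincreasing, and

$$r'(\lambda)=2(n\lambda)^{-1}\boldsymbol y^TA(I-A)^2\boldsymbol y\ \ge\ 0. \tag{6}$$

Let $G_n$ be the empirical distribution function of the design. As in LHA, $G\in C^\infty[a,b]$ with $G'>0$, and there are two cases.

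**Case A.** The design is deterministic, with $\sup|G_n-G|=O(1/n)$.

**Case B.** The design is a random sample from $G$, independent of the errors.

In case B, expectations are conditional on the design, and limits involving the design hold in probability. By passing to almost surely convergent subsequences, we may treat the design as deterministic, with $\sup|G_n-G|\to0$.

**Assumption A1.** $E\varepsilon_i^4<\infty$.

**Assumption A2.** The parameter is restricted to $\lambda\ge\alpha_n$, where $\alpha_n$ has exact order $n^{-4m/5}\log n$ in case A and $n^{-2m/5}(\log n)^m$ in case B.

We write $X\sim Y$ if $X/Y\to1$ as $n\to\infty$. The phrase *for small $\lambda$* means uniformly on $[\alpha_n,\beta_n]$, for every sequence $\beta_n\to0$. LHA state their power laws on $[\alpha_n,\infty)$, but only this weaker form is needed. Put $\boldsymbol f=(f(x_1),\dots,f(x_n))^T$ and $b^2(\lambda)=n^{-1}\|(I-A)\boldsymbol f\|^2$.

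**Assumption A3.** For some $p\in(1,2)$ and $c>0$, we have $b^2(\lambda)\sim c\lambda^p$ for small $\lambda$.

Let $q=1/(2m)$. For these designs and thresholds, the eigenvalue asymptotics of $\Omega$ give the trace estimate (Cox, 1984a; Speckman, 1985; Nychka, 1990)

$$\mu_k(\lambda)\sim\alpha l_kn^{-1}\lambda^{-q}\quad\text{for small }\lambda,\qquad k=1,2. \tag{7}$$

Here $\alpha=\pi^{-1}\int_a^b(G')^qdx$, as corrected in LHA, and $l_k=\int_0^\infty(1+x^{2m})^{-k}dx$, so that $l_2=(1-q)l_1$. In particular, $\mu_1(\alpha_n)\to0$. Define

$$\lambda_n=\left(\frac{q\alpha l_2\sigma^2}{pcn}\right)^{1/(p+q)},\qquad u_n=pc\lambda_n^p,\qquad t_\gamma=\gamma^{-1/(p+q)}.$$

With $\lambda=t\lambda_n$, assumption A3 and (7) say that, for small $\lambda$,

$$b^2\sim u_nt^p/p,\qquad \sigma^2\mu_2\sim u_nt^{-q}/q,\qquad \mu_2\sim(1-q)\mu_1. \tag{8}$$

Comparing exponents shows that $\alpha_n=o(\lambda_n)$, unless $m=1$ in case B. We call this the *exceptional case*; in it, $\lambda_n=o(\alpha_n)$.

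Both $\overline V$ and the risk will be minimized by the following observation.

**Lemma 1** *Let $\psi(t)=C_1t^{s_1}+C_2t^{-s_2}$, with all four constants positive, and let $t_0$ be its minimizer on $(0,\infty)$. Let $\psi_n$ be continuous, possibly random, functions on $[\eta_n,\infty)$, where $0<\eta_n\to0$. Suppose that, for some $M>t_0$,*

$$\sup_{\eta_n\le t\le M}|\psi_n(t)/\psi(t)-1|=o_P(1)\quad\text{and}\quad P\Big(\inf_{t>M}\psi_n(t)>2\psi(t_0)\Big)\to1.$$

*Then $\psi_n$ attains its minimum with probability tending to 1. The minimum tends to $\psi(t_0)$, and any minimizer tends to $t_0$, in probability.*

*Proof.* Since $\psi_n(t_0)=\psi(t_0)+o_P(1)$, with probability tending to 1 the minimum is attained, and only in $[\eta_n,M]$. A minimizer $t$ then satisfies $\psi(t)\le\psi(t_0)(1+o_P(1))$. The result follows because $\psi$ decreases strictly up to $t_0$ and increases strictly afterwards.

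Let $\hat\lambda$ minimize $\overline V(\lambda)$ for $\lambda\ge\alpha_n$.

**Theorem 1** *Under assumptions A1–A3, outside the exceptional case, $\hat\lambda=t_\gamma\lambda_n(1+o_P(1))$.*

*Proof.* See the Appendix.

## 3 Asymptotic inefficiency of RGCV for the Sobolev risk

Let $f_{\rm int}=s_{\boldsymbol f}$ be the natural spline interpolant of $f$, and put

$$\delta=\int_a^b(f^{(m)}-f_{\rm int}^{(m)})^2dx,\qquad b_1^2(\lambda)=\int_a^b(Ef_\lambda^{(m)}-f_{\rm int}^{(m)})^2dx=n^{-1}\boldsymbol f^T\Omega(I-A)^2\boldsymbol f.$$

By (5), $b_1^2$ is nondecreasing in $\lambda$.

**Assumption A4.** For some $c_1>0$, we have $b_1^2(\lambda)\sim c_1\lambda^{p-1}$ for small $\lambda$.

Our assumptions A3 and A4 together are assumption A4 of LHA, and our A1 is weaker than theirs. Their assumption A5, that $dG$ may be replaced by $dG_n$ in the risk, always holds, as the next proof shows.

**Lemma 2** *Uniformly for all $\lambda>0$, we have $EW_\kappa(\lambda)\sim\kappa(\delta+R(\lambda))$, where*

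$$R=b_1^2+\sigma^2(\mu_1-\mu_2)/\lambda+\kappa^{-1}(b^2+\sigma^2\mu_2).$$

*Proof.* Every $g\in\mathcal W$ satisfies $\int(g')^2dx\le C\int[g^2+(g^{(m)})^2]dx$ (Schumaker, 1981, theorem 2.5). Take $g=f_\lambda-f$. Since $G'$ is bounded away from 0, integration by parts gives

$$\left|\int g^2d(G_n-G)\right|=\left|\int2gg'(G_n-G)dx\right|\le C\sup|G_n-G|\;W_\kappa(\lambda).$$

So replacing $G$ by $G_n$ in (4) changes the risk by a factor that tends to 1 uniformly. Now $E\int g^2dG_n=b^2+\sigma^2\mu_2$. As $f-f_{\rm int}$ vanishes at the design points, orthogonality gives

$$E\int(g^{(m)})^2dx=\delta+n^{-1}E(A\boldsymbol y-\boldsymbol f)^T\Omega(A\boldsymbol y-\boldsymbol f)=\delta+b_1^2+\sigma^2n^{-1}\mathrm{tr}(\Omega A^2).$$

Finally, $\Omega A^2=(A-A^2)/\lambda$ by (5).

**Lemma 3** *Under assumptions A2–A4, $c_1/c=(2-p)/(p-1)$.*

*Proof.* By (5), the function $H=b_1^2+b^2/\lambda$ equals $n^{-1}\boldsymbol f^T\Omega(I-A)\boldsymbol f$. Therefore

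$$H'=n^{-1}\boldsymbol f^T\Omega^2A^2\boldsymbol f=b^2/\lambda^2.$$

Integrate over $[\alpha_n,2\alpha_n]$, divide by $(2^{p-1}-1)\alpha_n^{p-1}$ and let $n\to\infty$. This gives $c_1+c=c/(p-1)$.

The inefficiency of $\hat\lambda$ is $I_{EW}=EW_\kappa(\hat\lambda)/\inf_{\lambda\ge\alpha_n}EW_\kappa(\lambda)$, where the numerator is the risk function evaluated at $\hat\lambda$. Set

$$w=\frac{2m(p-1)}{2m+1},\qquad \theta=\frac{2m(p-1)}{2mp+1},\qquad \gamma^*=\frac{c_1l_2(p-1)}{cp(l_1-l_2)(2m+1)}.$$

We can now state the main result.

**Theorem 2** *Under assumptions A1–A4, the following hold for every $\gamma\in(0,1]$ and $\kappa>0$.*

*(i) We have $I_{EW}\le K_1(1+o_P(1))$, where*

$$K_1=\frac{(w\gamma/\gamma^*)^{-\theta}+(w\gamma/\gamma^*)^{1-\theta}}{w^{-\theta}+w^{1-\theta}}. \tag{9}$$

*Moreover, $K_1\ge1$, with equality exactly when $\gamma=\gamma^*$.*

*(ii) Outside the exceptional case, if $\delta=o(\lambda_n^{p-1})$, then $I_{EW}=K_1(1+o_P(1))$, and the minimizer of $EW_\kappa$ for $\lambda\ge\alpha_n$ satisfies*

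$$\lambda_{EW}\sim\left(\frac{\alpha(l_1-l_2)(2m+1)\sigma^2}{2mc_1(p-1)n}\right)^{2m/(2mp+1)}. \tag{10}$$

*(iii) We have*

$$\gamma^*=\frac{2m-1}{2m+1}\cdot\frac{2-p}{p}\in\left(0,\frac{2m-1}{2m+1}\right).$$

*In particular, $\gamma^*=0.6(2-p)/p\in(0,0.6)$ when $m=2$.*

*Proof.* See the Appendix.

For part (ii), LHA assume that $\delta=o(\lambda^{p-1}+n^{-1}\lambda^{-1-q})$ uniformly for $\lambda\ge\alpha_n$. Taking $\lambda=\lambda_n$ gives our condition. They obtain part (iii) for $m=2$, equally spaced points and an exact power law for the spectral coefficients of $\boldsymbol f$. None of these restrictions is needed, and $f$ may depend on $n$ throughout.

*Note.* The statement in LHA does not exclude the exceptional case from part (ii), but it must be excluded. There the right-hand side of (10) is $o(\alpha_n)$, whereas $\lambda_{EW}\ge\alpha_n$ by definition. We show in the Appendix that $I_{EW}=1+o_P(1)$ in this case.

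The modified GCV criterion (Cummins *et al.*, 2001) minimizes $V_\rho=r/(1-\rho\mu_1)^2$, for fixed $\rho>1$. The same proof recovers corollary 4 of LHA.

**Corollary 1** *Theorems 1 and 2 hold, under the same assumptions, for the minimizer of $V_\rho$ over $\lambda\ge\alpha_n$, with $\gamma^{-1}=1+2(\rho-1)l_1/l_2$.*

*Proof.* The proofs use only the properties (14) of $h$. By (8) and $\mu_1(\alpha_n)\to0$, the function $h=\gamma(1-\rho\mu_1)^{-2}$ has these properties for large $n$, since $2\gamma(\rho-1)=(1-\gamma)(1-q)$.

## 4 Small-sample stability of RGCV

Consider a smoother with eigenvalues $a_i=1/(1+\lambda\tau_i)$, where the $\tau_i\ge0$ are not all zero. All sums are over the indices with $\tau_i>0$. Put $b_i=1-a_i$, $\omega_i=a_i^2/b_i^2$ and $l_\lambda(\boldsymbol u)=\sum(b_i^2u_i-2b_i)$. The reversal region (Efron, 2001; Kou & Efron, 2002) is the set where $R_0(\boldsymbol u)<0$, with

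$$R_0=\lambda^2(\ddot l_\lambda-\beta\dot l_\lambda),\qquad \lambda\beta=1-3\sum\omega_ib_i\Big/\sum\omega_i,$$

and dots denoting derivatives in $\lambda$. LHA explain the stability of RGCV by the following fact, which is their theorem 1.

**Theorem 3** *For every $\lambda>0$, the point $\mathbf 1=(1,\dots,1)^T$ lies outside the reversal region.*

*Proof.* Since $l_\lambda(\mathbf 1)=\sum(a_i^2-1)$, we have $\lambda\dot l_\lambda(\mathbf 1)=-2\sum\omega_ib_i^3$ and $\lambda^2\ddot l_\lambda(\mathbf 1)=6\sum\omega_ib_i^4$. Hence

$$R_0(\mathbf 1)=2\sum\omega_ib_i^3+\frac{3}{\sum\omega_i}\sum_{i,j}\omega_i\omega_j(b_i-b_j)(b_i^3-b_j^3)>0.$$

The double sum is the usual identity behind Chebyshev's sum inequality, which LHA apply to different sequences after a preliminary estimate.

## 5 Appendix

Below, $M$ is a large fixed number, and $C$ denotes constants that may depend on $M$ but not on $n$ or $\lambda$.

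**Proof of theorem 1**

For a symmetric matrix $B$, we have $\mathrm{var}(\boldsymbol f^TB\boldsymbol\varepsilon)=\sigma^2\boldsymbol f^TB^2\boldsymbol f$ and

$$\mathrm{var}(\boldsymbol\varepsilon^TB\boldsymbol\varepsilon)=(E\varepsilon_1^4-3\sigma^4)\sum B_{ii}^2+2\sigma^4\mathrm{tr}B^2\le C\,\mathrm{tr}B^2.$$

If $0\le B\le I$, then $B^2\le B$, and so

$$\mathrm{var}(\boldsymbol y^TB\boldsymbol y)\le C(\boldsymbol f^TB\boldsymbol f+\mathrm{tr}B). \tag{11}$$

Let $\Lambda=M\lambda_n$ and $e=r-Er$. Taking $B=(I-A)^2$ in (11) shows that $e(\Lambda)=o_P(1)$. Taking $B=A(I-A)^2$ and using (6) gives

$$E|e'(\lambda)|\le C(n\lambda)^{-1}(nb^2+n\mu_1)^{1/2}. \tag{12}$$

On $[\alpha_n,\Lambda]$, (8) gives $b^2\le C\mu_1$, so by (7) the bound (12) is at most $Cn^{-1}\lambda^{-1-q/2}$. Therefore

$$E\sup_{\alpha_n\le\lambda\le\Lambda}n\lambda^q|e(\lambda)-e(\Lambda)|\le\int_{\alpha_n}^\Lambda ns^qE|e'(s)|\,ds\le C\int_0^\Lambda s^{q/2-1}ds\to0.$$

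Put $\xi_n=\sigma^2+e(\Lambda)$, which does not depend on $\lambda$. Since $Er=b^2+\sigma^2(1-2\mu_1+\mu_2)$, we have shown that

$$r=\xi_n+b^2-2\sigma^2\mu_1+\sigma^2\mu_2+o_P(\mu_1) \tag{13}$$

uniformly on $[\alpha_n,\Lambda]$, with no remainder at $\lambda=\Lambda$. In particular, $r=\sigma^2+o_P(1)$ uniformly on this interval.

From (3), $\mu_2\le\mu_1$ and $\mu_1(\alpha_n)\to0$, we have

$$h\ge\gamma\ \text{ for }\lambda\ge\alpha_n,\qquad h=\gamma+2\gamma\mu_1+(1-\gamma)\mu_2+o(\mu_1)\ \text{ for small }\lambda. \tag{14}$$

Substituting (13) and (14) in $\overline V=\gamma r+(h-\gamma)r$, the terms in $\mu_1$ cancel, leaving

$$\overline V=\gamma\xi_n+\gamma b^2+\sigma^2\mu_2+o_P(\mu_1)$$

uniformly on $[\alpha_n,\Lambda]$. By (8), the first condition of lemma 1 holds with $\eta_n=\alpha_n/\lambda_n$ and

$$\psi_n(t)=\frac{\overline V(t\lambda_n)-\gamma\xi_n}{u_n},\qquad \psi(t)=\frac{\gamma t^p}{p}+\frac{t^{-q}}{q}.$$

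The minimizer of $\psi$ is $t_\gamma$. For $t>M$, (14) and (6) give $\overline V(t\lambda_n)\ge\gamma r(\Lambda)$, so

$$\psi_n(t)\ge\frac{\gamma\,[b^2(\Lambda)-2\sigma^2\mu_1(\Lambda)]}{u_n}\to\gamma\left(\frac{M^p}{p}-\frac{2M^{-q}}{q(1-q)}\right).$$

The limit exceeds $2\psi(t_\gamma)$ when $M$ is large, and lemma 1 gives the result.

**Proof of theorem 2**

Since $l_2=(1-q)l_1$, we have

$$\gamma^*=\frac{(1-q)(p-1)c_1}{(1+q)pc}. \tag{15}$$

Part (iii) now follows from lemma 3.

Next, the function

$$\psi(t)=\frac{\gamma^*t^{p-1}}{p-1}+\frac{t^{-1-q}}{1+q}$$

has the unique minimizer $t_{\gamma^*}$, and $\psi(t_\gamma)=\gamma^{-\theta}(\gamma^*+w\gamma)/(p-1)$. Thus

$$\frac{\psi(t_\gamma)}{\psi(t_{\gamma^*})}=\left(\frac{\gamma}{\gamma^*}\right)^{-\theta}\frac{1+w\gamma/\gamma^*}{1+w}=K_1.$$

Hence $K_1\ge1$, with equality exactly when $\gamma=\gamma^*$.

Suppose that we are not in the exceptional case. For small $\lambda$, the last term of $R$ is $O(\lambda)$ times the sum of the other two. So (8), assumption A4 and (15) give

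$$R(t\lambda_n)\sim\frac{u_n}{\lambda_n}\left(\frac{c_1t^{p-1}}{pc}+\frac{t^{-1-q}}{1-q}\right)=d_n\psi(t),\qquad d_n=\frac{(1+q)u_n}{(1-q)\lambda_n},$$

uniformly for $\alpha_n/\lambda_n\le t\le M$. For $t>M$, monotonicity of $b_1^2$ gives

$$R(t\lambda_n)/d_n\ge b_1^2(M\lambda_n)/d_n\to\gamma^*M^{p-1}/(p-1).$$

Choose $M>\max(t_\gamma,t_{\gamma^*})$ so large that this limit exceeds $2\psi(t_{\gamma^*})$. By lemma 1, $R_*:=\min_{\lambda\ge\alpha_n}R(\lambda)\sim d_n\psi(t_{\gamma^*})$. By theorem 1, $R(\hat\lambda)=d_n\psi(t_\gamma)(1+o_P(1))$. Lemma 2 therefore yields

$$I_{EW}=\frac{\delta+K_1R_*}{\delta+R_*}\,(1+o_P(1)).$$

The fraction is at most $K_1$, which proves part (i).

If $\delta=o(\lambda_n^{p-1})$, then $\delta=o(R_*)$ and the fraction tends to $K_1$. Also $EW_\kappa\sim\kappa R$ uniformly for $\lambda\ge\alpha_n$, so lemma 1 applies to $EW_\kappa(t\lambda_n)/(\kappa d_n)$. It gives $\lambda_{EW}\sim t_{\gamma^*}\lambda_n$, which is (10). This proves part (ii).

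It remains to prove part (i) in the exceptional case. Here $\lambda_n=o(\alpha_n)$, so $\mu_1(\alpha_n)=o(\alpha_n^p)$ and $n\alpha_n^p\to\infty$. Take $\Lambda=2\alpha_n$ in the proof of theorem 1. Integrating (12) gives

$$E\sup_{\alpha_n\le\lambda\le\Lambda}|e(\lambda)-e(\Lambda)|\le C(\alpha_n^p/n)^{1/2}=o(\alpha_n^p).$$

It follows that $(\overline V(t\alpha_n)-\gamma\xi_n)/(\gamma c\alpha_n^p)=t^p+o_P(1)$ uniformly for $1\le t\le2$. For $t>2$, the same quantity is at least $2^p+o(1)$, because $\overline V(t\alpha_n)\ge\gamma r(\Lambda)$. Hence $\hat\lambda=\alpha_n(1+o_P(1))$ and $R(\hat\lambda)=b_1^2(\alpha_n)(1+o_P(1))$. Since $R(\lambda)\ge b_1^2(\alpha_n)$ for all $\lambda\ge\alpha_n$, lemma 2 gives $I_{EW}=1+o_P(1)$. As $K_1\ge1$, this completes the proof.
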